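# Computational limits of fused mean structure learning with strong dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion methods learn which of $J$ dependent data sources share a mean model, and their theory asserts that some local minimizer equals the oracle estimator. We ask how weak the signal may be if that estimator must also be found in polynomial time. We study Gaussian sources with uniformly random labels from a fixed number of groups. The group means are known, polynomially bounded and at least $\Delta$ apart. The covariance is known, and arbitrary apart from having eigenvalues in $[J^{-a},1]$. Suppose $N_0$ participants suffice for some rule, of any complexity, to recover every labeling.

Assuming subexponential hardness of learning with errors, we construct covariances for which $N_0\Delta^2$ is polynomially small, yet every polynomial-time procedure fails with $N=(8-\epsilon)\Delta^{-2}\log\log J$ participants. This order is exact. For every covariance in the class, an annealed block sampler recovers the labels in polynomial time once $N\ge C\Delta^{-2}\log\log J$ and $N\ge N_0\log^6J$. Some margin over $N_0$ is essential: for $N=N_0$ and $a\le1$, the lower bound extends to $N\Delta^2=(8-\epsilon)a\log J$.

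*Keywords: Generalized method of moments, Homogeneity pursuit, Learning with errors, Simulated annealing.*

## 1 Introduction

Data sources can be pooled safely only once we know which of them share a mean structure. Methods that learn this partition were first developed for independent data (Ke et al., 2015; Ma and Huang, 2017). Hector (2022) extended them to dependent sources by adding a pairwise fusion penalty to a generalized method of moments (GMM) objective (Hansen, 1982). Under eigenvalue bounds and a minimum distance between groups, she showed that some local minimizer equals the oracle estimator. She also argued that using the dependence carries no cost.

Dependence is most valuable when the covariance is nearly singular, because some contrasts between sources are then measured almost exactly. Consider $J$ sources, $N$ participants, noise variance at most one and distance $\Delta$ between groups. Classifying each source separately is guaranteed to work when $N\Delta^2$ exceeds $(8+\epsilon)\log J$. An exhaustive GMM search can succeed when $N\Delta^2$ is a negative power of $J$. We ask how much of this range is open to a procedure that runs in polynomial time.

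Earlier work does not settle the question. Li and Yang (2022) give recovery conditions for maximum likelihood under general Gaussian dependence, and leave computation aside. Exact minimization is NP-hard for worst-case data (Verdú, 1989), and lattice problems reduce to sparse regression with ill-conditioned designs (Gupte et al., 2024). Neither result identifies a critical value of $N\Delta^2$. Papailiopoulos (2026) reaches the maximum likelihood threshold in polynomial time when the whitening matrix has independent Gaussian entries. We know of no polynomial-time guarantee below the order $\log J$ for general ill-conditioned covariances.

We work with Gaussian sources, random labels, known group means and a known covariance of polynomial condition number. In this setting we make two contributions:

(i) Under a standard lattice assumption, polynomial-time recovery can fail at $N\Delta^2=(8-\epsilon)\log\log J$, although exhaustive search needs polynomially fewer participants.

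(ii) For every such covariance, polynomial-time recovery is possible at $N\Delta^2=C\log\log J$, provided $N$ exceeds the statistical requirement by a factor $\log^6J$. No sparsity, incoherence or randomness of the covariance is assumed.

Section 2 describes the model, and Section 3 states the results. Section 4 constructs the algorithm, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Integrative Analysis of Dependent Gaussian Sources

### 2.1 Notation and Problem Setup

Write $|v|$ for the Euclidean norm, $\|v\|_W^2=v^\top Wv$, $[J]=\{1,\dots,J\}$ and $\ell=\log J$. The integers $q\ge1$ and $G\ge2$ and the number $a>0$ are fixed. Limits are as $J\to\infty$, and inequalities are asserted for large $J$. "With high probability" means with probability tending to one.

Source $j$ has a label $z_j\in[G]$ and a mean parameter $\beta_j=\theta_{z_j}/\sqrt N\in\mathbb R^q$. For $x\in[G]^J$, let $\theta_x\in\mathbb R^{Jq}$ stack the vectors $\theta_{x_j}$. Participants supply independent outcomes $Y_i\sim\mathcal N(\beta,\Sigma)$, so that

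$$y=\sqrt N\,\bar Y\sim\mathcal N(\theta_z,\Sigma),\qquad J^{-a}I\preceq\Sigma\preceq I.\tag{1}$$

The signal strength is $s=\min_{g\ne h}|\theta_g-\theta_h|^2=N\Delta^2$. Unless stated otherwise, $z$ is uniform on $[G]^J$.

This is a special case of the model of Hector (2022), with estimating function $Y_i-\beta$. Let $\hat\Sigma$ be the sample covariance with divisor $N$. Her objective becomes

$$\frac12\,\frac{\|\bar Y-\beta\|^2_{\hat\Sigma^{-1}}}{1+\|\bar Y-\beta\|^2_{\hat\Sigma^{-1}}}+\sum_{j<k}p_\delta(\|\beta_j-\beta_k\|_1;\lambda),\tag{2}$$

where $p_\delta$ is the minimax concave penalty. The oracle estimator minimizes the first term under the true partition.

We say that $(\theta,\Sigma)$ has *margin* $B$ if some rule recovers every $z\in[G]^J$ with probability at least $0.9$ from one draw of $\mathcal N(\theta_z,B\Sigma)$. The rule knows $\theta$ and $\Sigma$ and has unlimited computing time. Margin $B$ thus means that $N/B$ participants suffice statistically.

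### 2.2 Computational Model

Algorithms may be randomized and read their inputs to polynomially many bits. In describing them we count real arithmetic operations and Gaussian draws, and we suppress rounding. Only the lower bound uses the following subexponential form of the learning with errors (LWE) assumption of Regev (2009).

**Assumption (LWE).** There is $c\in(0,1)$ such that the following holds for all large $n$ and all primes $n^2\le p\le2^{n^c}$. Let $A\in\mathbb Z_p^{n^2\times n}$ and $v\in\mathbb Z_p^n$ be uniform. Let $e$ have independent $\mathcal N(0,n)$ entries rounded to integers. Then no circuit of size $2^{n^c}$ distinguishes $(A,Av+e\bmod p)$ from uniform with advantage above $2^{-n^c}$.

## 3 Asymptotic Properties

We first observe that the existence of an oracle local minimizer requires very little signal.

**Proposition 1.** *Let $q=1$, $G=2$, $a\le1$, $N\ge J^3$ and $s\to\infty$. Fix $\delta>1$ and take $\lambda=\Delta/(2\delta)$. For every $\Sigma$ in (1), the oracle estimator is a local minimizer of (2) with high probability.*

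Finding this minimizer can nevertheless be infeasible.

**Theorem 1.** *Suppose Assumption (LWE) holds. Let $q=1$, $G=2$, $a\le1$, $\kappa=J^a$ and $\epsilon\in(0,1)$, and code the labels as $0,1$. Let*

$$\kappa^{-1+\epsilon}\le s_0\le s\le(8-\epsilon)\log\kappa,\qquad s-s_0\le(8-\epsilon)\log\log J.$$

*There is a random $\Sigma$, with $\kappa^{-1}I\preceq\Sigma\preceq I$, for which both statements below hold.*

*(i) With high probability over $\Sigma$, minimizing $\|y-\sqrt{s_0}\,x\|_{\Sigma^{-1}}$ over $x\in\{0,1\}^J$ recovers $z$ from $y\sim\mathcal N(\sqrt{s_0}\,z,\Sigma)$ with probability $1-o(1)$, uniformly in $z$.*

*(ii) Let $z$ be uniform and $y\sim\mathcal N(\sqrt s\,z,\Sigma)$. Every polynomial-time algorithm given $(y,\Sigma,s)$ recovers the partition with probability $o(1)$.*

Two choices are of particular interest. Taking $s_0=\kappa^{-1+\epsilon}$ and $s=(8-\epsilon)\log\log J$ gives hard problems whose margin exceeds $\kappa^{1-\epsilon}$. Taking $s_0=s$ gives hard problems of margin one, up to $s=(8-\epsilon)\log\kappa$.

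For polynomial $N$, participant-level data can be simulated from $(y,\Sigma)$. Part (ii) therefore applies to every polynomial-time implementation of (2), whatever its penalty, tuning rule or starting value.

Next we show that, for problems with a polylogarithmic margin, the order $\log\log J$ cannot be raised.

**Theorem 2.** *Suppose that (1) holds, $\max_{g,h}|\theta_g-\theta_h|^2\le J^a$, $(\theta,\Sigma)$ has margin $\log^6J$, and*

$$s\ge2100\log\log J.$$

*Given $(y,\theta,\Sigma)$, the algorithm of Section 4 uses $J^{O(1)}$ operations and returns $z$ with probability $1-o(1)$. The convergence is uniform over all such $(\theta,\Sigma)$.*

Knowledge of $\theta$ and $\Sigma$ can be removed when the partition remains identifiable.

**Corollary 1.** *Suppose that (1) holds, $N\ge J^3$, $\max_g|\theta_g|^2\le J^a$, the margin is $2\log^6J$, and $s\ge8500\log\log J$. Suppose also that, with high probability over $z$, we have $\|\theta_z-\vartheta_x\|_{\Sigma^{-1}}\ge\log J$ for all group means $\vartheta$ and all $x\in[G]^J$ inducing a different partition. Then the partition can be recovered with high probability in polynomial time from $Y_1,\dots,Y_N$, $G$ and $a$ alone.*

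The proof of Theorem 1 uses the lossy LWE matrices of Goldwasser et al. (2010); see also Micciancio and Peikert (2013). The proof of Theorem 2 borrows three ideas:

- splitting rare effects into small connected sets (Jin et al., 2014);
- swapping clusters between two replicas (Houdayer, 2001);
- analyzing annealing through weak Poincaré inequalities (Huang et al., 2025).

Its main new ingredient is a path of GMM weight matrices along which these sets stay small. The path is related in spirit to the rescaling of Forster (2002). Statistical recoverability is what prevents it from stalling.

## 4 Implementation

### 4.1 A Path of Weight Matrices

A *pattern* is a vector of the form $\theta_x-\theta_{x'}$. Its support is the set of sources where it is nonzero. For $C\subset[J]$, the restriction $v_C$ agrees with $v$ on $C$ and vanishes elsewhere. Set

$$T=\lceil\ell^4\rceil,\quad\eta=\ell^{-11},\quad\alpha_t=\ell^{28}(1+1/T)^{-t},\quad\omega=\ell^{-32},\quad b=8a+24,\quad L=\Big\lceil\frac{b\ell}{\log(1/\omega)}\Big\rceil.$$

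Then $L\to\infty$, $L=o(\ell)$ and $\omega J^{-b}\le\omega^L\le J^{-b}$. Also $\alpha_t\ge\ell^{28}/3$ for $t\le T$.

We construct weight matrices $\Omega_t$ and families $\mathcal C_t$ of subsets of $[J]$, without using $y$. Informally, $\mathcal C_t$ lists the sets whose labels may still be ambiguous under $\Omega_t$. Let $\Omega_0=(4J^a)^{-1}I$, and let $\mathcal C_0$ consist of the singletons. For $t=0,\dots,T-1$, perform three steps.

**Step 1.** For $C\subset[J]$, let $E_t(C)$ be the inverse of the principal submatrix of $\Omega_t$ on $C$, padded with zeros. Define

$$K_t=\sum_{C\in\mathcal C_t}\omega^{|C|}E_t(C),\qquad\Omega_{t+1}^{-1}=\tfrac12\Omega_t^{-1}+\alpha_tK_t+\Sigma.\tag{3}$$

For $\tau\in(t,t+1]$, define $\Omega_\tau$ by linear interpolation. Write $\langle\cdot,\cdot\rangle_\tau$ and $\|\cdot\|_\tau$ for its inner product and norm.

**Step 2.** Call sets $C$ and $C'$ *$\tau$-linked* if

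$$\|E_t(C)^{1/2}\Omega_\tau E_t(C')^{1/2}\|_F\ge\eta.$$

A *$\tau$-collection* is a nonempty set of pairwise disjoint members of $\mathcal C_t$ that is connected under these links. Let $\mathcal M_\tau$ consist of the unions of $\tau$-collections that contain at most $L$ sources.

**Step 3.** Put the union $C\in\mathcal M_{t+1}$ of a $(t+1)$-collection $\{C_i\}$ into $\mathcal C_{t+1}$ if

- $E_t(C)\preceq2\sum_iE_t(C_i)$, and
- some nonzero pattern $d$ supported in $C$ has $\|d\|_{t+1}\le6\ell$.

### 4.2 The Annealed Block Sampler

Let $\tau$ run over the grid in $[0,T]$ with spacing $1/\lceil J^{2a+3}\rceil$.

If $W_i\succeq0$ and $\sum_iW_i\preceq\Sigma^{-1}$, then $y$ can be split into independent $\mathcal N(W_i\theta_z,W_i)$ variables. To do so, add to $(W_iy)_i$ Gaussian noise with covariance blocks $1\{i=k\}W_i-W_i\Sigma W_k$. By Lemma 1 below, we may apply this to $I/2$, $\Omega_0$ and the increments of $\Omega_\tau$.

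We obtain $u\sim\mathcal N(\theta_z,2I)$ and running weighted averages $y_\tau\sim\mathcal N(\theta_z,\Omega_\tau^{-1})$. Given the pieces up to time $\tau$, the posterior of $z$ is

$$\mu_\tau(x)\propto\exp\big(-\tfrac14|u-\theta_x|^2-\tfrac12\|y_\tau-\theta_x\|_\tau^2\big).$$

Draw $x$ from the product measure $\mu_0$. At each later grid time, repeat the following update $\lceil J^{2b+2}\rceil$ times: choose $C\in\mathcal M_\tau$ uniformly, and resample $x_C$ from $\mu_\tau(\cdot\mid x_{C^c})$. Do nothing if $\mathcal M_\tau$ is empty. Return the final $x$.

## 5 Discussion

In the model studied here, strong dependence lowers the signal needed by efficient procedures from the order $\log J$ to the order $\log\log J$ whenever a polylogarithmic margin exists. Under Assumption (LWE), no general guarantee can go further. Proposition 1 shows that the existence of an oracle local minimizer does not detect this limit.

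The bounds match in order only. We have not optimized the constant $2100$ or the exponent $6$, and we do not know whether a constant margin suffices. The sampler establishes feasibility and is not a practical replacement for existing software. Its guarantee averages over labels and requires Gaussian outcomes and a fixed, known $G$. Removing these restrictions remains open.

## A Appendices

### A.1 Proof of Proposition 1

We follow the argument of Ma and Huang (2017). With high probability, both groups contain at least $J/3$ sources and $\hat\Sigma$ is within a factor two of $\Sigma$. The oracle group means have error $O_P((NJ)^{-1/2})$, so they differ by more than $\delta\lambda$. The between-group penalty is therefore locally constant.

At the oracle estimator, the gradient of the first term of (2) has norm at most

$$\|\hat\Sigma^{-1}\|^{1/2}\|\bar Y-\beta\|_{\hat\Sigma^{-1}}=O_P(J/\sqrt N)=o_P(\lambda J).$$

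For $v$ near the oracle estimator, let $\bar v$ be its groupwise average. Let $S$ be the sum of $|v_j-v_k|$ over within-group pairs, so that $\|v-\bar v\|_1\le6S/J$. Moving from $\bar v$ to $v$ lowers the first term by at most $o_P(\lambda)S$ and raises the penalty by at least $\lambda S/2$. Finally, the objective at $\bar v$ is at least its value at the oracle estimator. ∎

### A.2 Proof of Theorem 1

**Construction.** Let $\psi(t)=P\{\mathcal N(0,1)>\sqrt t/2\}$, so that $\psi(t)\asymp e^{-t/8}/\sqrt{1+t}$. Choose a prime $p\in[\kappa^{\epsilon/20},2\kappa^{\epsilon/20}]$ and put

$$n=\lceil\ell^{2/c}\rceil,\qquad m=n^2,\qquad k=30m\log m,\qquad J_0=\lceil k/(2\psi(s))\rceil.$$

Then $J_0\le\kappa^{1-\epsilon/8+o(1)}<J$. Let $H$ be an $m\times J$ matrix whose first $J_0$ columns have independent uniform entries in $\{0,\dots,p-1\}$. Its other columns are zero. Let $D$ be diagonal, with $D_j=1$ for $j\le J_0$ and $D_j=\kappa$ otherwise. Set

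$$\Sigma^{-1}=D+H^\top H/s_0.$$

The eigenvalue bounds follow from $\|H\|^2/s_0\le mJ_0p^2/s_0=o(\kappa)$. If $s_0\ge1$, this follows from the bound on $J_0$. If $s_0<1$, it follows from $J_0=J^{o(1)}$.

For independent $\xi\sim\mathcal N(0,D^{-1})$ and $\zeta\sim\mathcal N(0,I_m)$, let

$$u=\sqrt t\,z+\xi,\qquad v=\sqrt{t/s_0}\,Hz+\zeta.$$

Then $y=\Sigma(Du+H^\top v/\sqrt{s_0})$ has law $\mathcal N(\sqrt t\,z,\Sigma)$.

**Part (i).** Take $t=s_0$. Replacing $z$ by $z+d$ changes the squared objective by

$$\Lambda(d)+|Hd-\zeta|^2-|\zeta|^2,\qquad\Lambda(d)=\sum_jD_j(s_0d_j^2-2\sqrt{s_0}\,d_j\xi_j).\tag{4}$$

We show that, with high probability, (4) is positive for all nonzero $d\in\{0,\pm1\}^J$. This event does not involve $z$, so (i) then follows from Markov's inequality over $H$.

Since $\kappa s_0\ge\kappa^\epsilon$, with high probability every nonzero $d_j$ with $j>J_0$ contributes positively. It remains to treat $d$ supported in $[J_0]$.

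For $X\sim\mathcal N(t/2,t)$ we claim that

$$E\log(1+e^{-X})\le18\psi(t).\tag{5}$$

For $t<1$, Jensen's inequality bounds the left side by $\log2$. For $t\ge1$, the density satisfies $f(x)=f(0)e^{x/2-x^2/(2t)}$. The left side is at most $f(0)\int e^{x/2}\log(1+e^{-x})\,dx=2\pi f(0)$, while $\psi(t)\ge\int_{-1}^0f\ge f(0)/e$. This proves (5).

Let $Z=\sum_de^{-\Lambda(d)/2}$, summed over $d\in\{0,\pm1\}^{J_0}$. Factoring over coordinates and applying (5) gives

$$E\log Z\le36J_0\psi(s_0)\le k\,\ell^{1-\epsilon/8+o(1)}=o(m\ell).$$

Hence, with high probability, $|\zeta|^2\le2m$ and $\log Z\le F$ for a deterministic $F=o(m\ell)$.

On this event, any $d$ making (4) nonpositive has $\Lambda(d)\le2m$. There are at most $e^{F+m}$ vectors with this property, and they do not depend on $H$. Such a $d$ must also satisfy $|Hd-\zeta|^2\le2m+2F$, and so $\|Hd\|_\infty\le m$. For fixed $d\ne0$, the last event has probability at most $\{(2m+1)/p\}^m$. The union bound tends to zero because $\log p\asymp\ell$ and $\log m=O(\log\ell)$.

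**Part (ii).** Take $t=s$. Replace the nonzero part of $H$ by $AV+W\bmod p$. Here $A\in\mathbb Z_p^{m\times n}$ and $V\in\mathbb Z_p^{n\times J_0}$ are uniform, and $W$ has LWE error entries.

Given $H$, we can simulate $(z,y)$, run the algorithm and check its answer in polynomial time. By a hybrid argument over columns, the replacement changes the success probability by at most $J_02^{-n^c}=o(1)$. It therefore suffices to show that recovery is impossible after the replacement.

The densities of $\mathcal N(0,1)$ and $\mathcal N(\sqrt s,1)$ overlap in mass $2\psi(s)$. Let $S\subset[J_0]$ contain each index independently with this probability, independently of $z$. Then $u$ can be generated from $S$ and $z_{S^c}$ alone. Given $(A,V,W,S,z_{S^c})$, the data depend on the uniform vector $z_S$ only through $Hz_S$.

With high probability, $k/2\le|S|\le2k$ and all $|W_{ij}|\le n$. The integer vector $Hz_S$ is determined by $Vz_S\bmod p$, $Wz_S$ and $\lfloor Hz_S/p\rfloor$. It thus takes at most

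$$p^n(4kn+1)^m(2k)^m\le m^{7m}$$

values. The partition determines $z$ up to one swap. Any rule therefore succeeds with probability at most $2m^{7m}2^{-k/2}+o(1)=o(1)$. ∎

### A.3 Properties of the Path

The conditions of Theorem 2 are in force in Appendices A.3–A.6. Put $M_t=\sum_{C\in\mathcal C_t}\omega^{|C|}$.

**Lemma 1.** *The following hold throughout the construction.*

*(i) $\Omega_t\preceq\Omega_{t+1}\preceq2\Omega_t$, $\Omega_t\preceq\Sigma^{-1}/2$, and $\alpha_tK_t$ is nonincreasing in $t$.*

*(ii) $\sum_{C\in\mathcal C_t:\,j\in C}\omega^{|C|}\le2\omega$ for each $j$.*

*(iii) The sum of $\omega^{\sum_i|C_i|}$ over all $\tau$-collections $\{C_i\}$ is at most $4\omega J$. At most $4J^{b+1}$ collections contain $L$ or fewer sources.*

*Proof.* Both upper bounds on $\Omega$ follow from (3) by induction. We have $\Omega_1\succeq\Omega_0$ because $\alpha_0K_0=\ell^{-4}\Omega_0^{-1}$ and $\Sigma\preceq\Omega_0^{-1}/4$.

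Suppose that $\Omega_{t+1}\succeq\Omega_t$. For $\tau\in(t,t+1]$, equation (3) gives

$$\Omega_\tau^{1/2}K_t\Omega_\tau^{1/2}\preceq I/\alpha_t.\tag{6}$$

For $C\in\mathcal C_t$, the total weight $\sum\omega^{|C'|}$ of the members linked to $C$ is therefore at most

$$\eta^{-2}\operatorname{tr}\{E_t(C)\Omega_\tau K_t\Omega_\tau\}\le\frac{2qL}{\alpha_t\eta^2}\le\gamma:=\frac1{4T}.$$

Let $f_h$ be the largest total weight of trees of depth at most $h$ with a given root, omitting the root's weight. Then $f_0=1$ and $f_{h+1}\le e^{\gamma f_h}$, so $f_h\le1+2\gamma$ for all $h$. The collections that contain $C$ and at least one other member thus have total weight at most $2\gamma\omega^{|C|}$.

Since $E_{t+1}\preceq E_t$, Step 3 gives $K_{t+1}\preceq(1+4\gamma)K_t$. Hence $\alpha_{t+1}K_{t+1}\preceq\alpha_tK_t$, and (3) gives $\Omega_{t+2}\succeq\Omega_{t+1}$. This completes the induction for (i).

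The sum in (ii) starts at $\omega$ and grows by a factor of at most $1+2\gamma$ per stage, which proves (ii). The sum in (iii) is at most $2M_t\le4\omega J$. The count follows from $\omega^L\ge\omega J^{-b}$. ∎

**Lemma 2.** *The family $\mathcal C_{T-1}$ is empty.*

*Proof.* Let $d_1,\dots,d_n$ be nonzero patterns with disjoint supports. There are $2^n$ labelings with means $v_0+\frac12\sum_i\sigma_id_i$, where $\sigma\in\{\pm1\}^n$. By the margin assumption, each sign can be recovered with probability at least $0.85$ at noise covariance $\ell^6\Sigma$. For uniform $\sigma$, Fano's inequality makes the mutual information at least $n/4$. The Gaussian capacity bound then gives

$$\log\det\Big(I+\frac{\Sigma^{-1}}{4\ell^6}\sum_id_id_i^\top\Big)\ge\frac n2.\tag{7}$$

Each $C\in\mathcal C_t$ supports a nonzero pattern $d(C)$ with $d(C)d(C)^\top\preceq36\ell^2E_t(C)$. Select each $C$ independently with probability $\omega^{|C|}/(4\omega L)$, and discard those that meet another selected set. By Lemma 1(ii), a selected set survives with probability at least $1/2$.

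Apply (7) to the survivors, and use concavity and monotonicity of $\log\det$. Write $\tilde K_t=\alpha_tK_t$ and $\Psi_t=\log\det(I+\Sigma^{-1}\tilde K_t)$. Since $36\ell^2/(16\omega L\ell^6)\le\alpha_t$, we obtain

$$M_t\le16\omega L\Psi_t.\tag{8}$$

Let $h=\lceil\log_2(4J^{2a})\rceil$ and $W=(\tilde K_t+\Sigma)^{-1}$. Iterating (3) gives $\Omega_{t+h}^{-1}\preceq3W^{-1}$. Also $\operatorname{tr}(\Omega_tK_t)\le qLM_t$ for every $t$, and $\Psi_t$ is nonincreasing. Hence

$$\operatorname{tr}(W\tilde K_{t+h})\le3\ell^{28}qLM_{t+h}\le48q\ell^{-2}\Psi_t.$$

The eigenvalues $x$ of $\Sigma^{-1}\tilde K_t$ lie in $[0,J^{2a}]$ and satisfy

$$\frac{x}{1+x}\ge\frac{\log(1+x)}{1+\log(1+x)}.$$

Thus $\operatorname{tr}(W\tilde K_t)\ge\Psi_t/(3a\ell)$. Concavity of $\log\det$ now yields

$$\Psi_{t+h}-\Psi_t\le\operatorname{tr}\{W(\tilde K_{t+h}-\tilde K_t)\}\le-\Psi_t/(6a\ell).$$

Since $\Psi_0\le J^2$ and $T/h\asymp\ell^3$, we get $\Psi_{T-1}\le e^{-c'\ell^2}$ for some $c'>0$. By (8), $M_{T-1}<\omega^L$, so the family has no members. ∎

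### A.4 A Gram Matrix Bound

The next lemma is a version of random paving (Bourgain and Tzafriri, 1987) that allows dependent selection. Its proof combines Maurey's sampling method with a reduction to sign vectors, as in Bilu and Linial (2006).

**Lemma 3.** *Let $\mathcal V$ be an indexed family of $J^{O(1)}$ vectors of norm at most one, with weights $p_v\ge0$ satisfying $\sum_vp_vvv^\top\preceq\eta^2I$. Let $\mathcal U\subset\mathcal V$ be random, with $P(\mathcal S\subset\mathcal U)\le\prod_{v\in\mathcal S}p_v$ for all $\mathcal S$.*

*With probability at least $1-e^{-\ell^2/2}$, the following holds. Suppose $\mathcal U$ is divided into blocks of at most $\ell$ vectors, with $|\langle v,v'\rangle|\le\eta$ across blocks. Let $Q$ be its Gram matrix with all within-block entries set to zero. Then $\|Q\|\le8\eta\ell^5$.*

*Proof.* For $f_v\in[0,1]$, expanding the product gives

$$E\exp\Big(\sum_{v\in\mathcal U}f_v\Big)\le\exp\Big(2\sum_vp_vf_v\Big).$$

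By Markov's inequality and a union bound, two statements hold with the stated probability. First, for all $w\in\mathcal V$,

$$\sum_{v\in\mathcal U}\min(\eta^2,\langle w,v\rangle^2)\le2\eta^2\ell^2.\tag{9}$$

Second, for every $n$, every signed sum $w$ of $n$ members of $\mathcal V$, and every $r>0$,

$$\#\{v\in\mathcal U:|\langle w,v\rangle|\ge r\}\le2\eta^2|w|^2/r^2+n\ell^2.\tag{10}$$

For (10), each $w$ has at most $|\mathcal V|$ distinct nonempty superlevel sets, and each fails with probability at most $e^{-n\ell^2}$.

Let $\Theta$ be the maximum of $\langle w_A,w_B\rangle/\sqrt{|A||B|}$. The maximum is over signed sums of nonempty sets $A,B\subset\mathcal U$ that meet no common block.

By layer decomposition, a unit vector in $\mathbb R^n$ is a positive combination of normalized $\{0,\pm1\}$ vectors with coefficient sum at most $\sqrt{1+\log n}$. Splitting the blocks at random into two classes therefore gives

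$$\|Q\|\le4(1+\log|\mathcal V|)\Theta\le\ell^2\Theta.$$

In particular, $|w_A|^2\le(\ell+\ell^2\Theta)|A|$.

Suppose that $\Theta>8\eta\ell^3$. Take a maximizing pair with $|A|\le|B|$. Deleting one member of $B$ cannot increase the ratio, so every $v\in B$ has

$$|\langle w_A,v\rangle|\ge r_0:=\tfrac12\Theta\sqrt{|A|/|B|}.$$

Form $w'$ by retaining each term of $w_A$ independently with probability

$$\pi=\min\{1,|B|/(\ell^3|A|)\}\ge\ell^{-3}.$$

For $v\in B$, the probability that $|\langle w',v\rangle|<\pi r_0/2$ is zero if $\pi=1$. Otherwise, by (9) and Chebyshev's inequality, it is at most $32\eta^2\ell^5/\Theta^2\le1/2$. Moreover, $E|w'|^2\le\pi^2|A|(2\ell^3+\ell^2\Theta)$.

Averaging (10) over $w'$, with $r=\pi r_0/2$, gives

$$\frac{|B|}2\le\frac{32\eta^2(2\ell^3+\ell^2\Theta)}{\Theta^2}|B|+\frac{|B|}\ell=o(|B|).$$

This contradiction proves the lemma. ∎

### A.5 Pairs of Posterior Draws

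Call $x$ and $x'$ *$t$-close* if their disagreement set can be partitioned into sets $S$ with $|S|\le L$ and $\|(\theta_x-\theta_{x'})_S\|_t\le3\ell$. We call these restrictions *pieces*. Every pair is $0$-close, and a $t$-close pair is $i$-close for all $i\le t$.

For the analysis only, we draw reference labelings. Let $\mathcal R_{-1}=[G]^J$. Draw $r_t$ from $\mu_t(\cdot\mid\mathcal R_{t-1})$ with fresh randomness, and let

$$\mathcal R_t=\{x\in\mathcal R_{t-1}:x\text{ is }t\text{-close to }r_t\}.$$

Fix a grid time $\tau\in(t,t+1]$. Conditioning on $r_0,\dots,r_t$ does not change the posterior $\mu_\tau$.

For a pair $(x,x')$, let $U$ be the set of sources where at least one of the two differs from $r_t$. Let $\Pi_0$ partition $U$ into singletons. For $i<t$, obtain $\Pi_{i+1}$ from $\Pi_i$ by merging the connected components under $(i+1)$-links. Obtain $\Pi_\tau$ from $\Pi_t$ in the same way, using $\tau$-links.

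Write $d=\theta_x-\theta_{x'}$. The pair is *good* if

- every block of $\Pi_\tau$ belongs to $\mathcal M_\tau$, and
- the matrix $Q_\tau=(\langle d_C,d_{C'}\rangle_\tau1\{C\ne C'\})_{C,C'\in\Pi_\tau}$ has operator norm at most $1/2$.

In Lemmas 4–6, $x$ is a fresh draw from $\mu_\tau$ and $x'=z$. Given the data up to time $\tau$ and the references $r_0,\dots,r_t$, the pair has law $\mu_\tau\otimes\mu_\tau$.

**Lemma 4.** *For every $S\subset[J]$, $P(x,z\in\mathcal R_t,\ S\subset U)\le\omega^{2|S|}$.*

*Proof.* Let $g,g'\in[G]^S$ differ at every source. For numbers $0\le p,p'\le m$, we have $pp'/m\le\sqrt{pp'}$. Therefore

$$P\{z\in\mathcal R_{t-1},\,z_S=g,\,(r_t)_S=g'\}\le E\sqrt{\mu_t(x_S=g)\,\mu_t(x_S=g')}.$$

The right side is $G^{-|S|}$ times the Hellinger affinity between the laws of the data given $z_S=g$ and given $z_S=g'$. Keeping only $u_S$ can only increase this affinity, so it is at most $e^{-s|S|/16}$.

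Summing over $g,g'$ bounds by $(Ge^{-s/16})^{|S|}$ the probability that $z\in\mathcal R_{t-1}$ and $z$ differs from $r_t$ throughout $S$. The same bound holds for $x$.

If $S\subset U$, then $S$ splits into a part where $z$ differs from $r_t$ and a part where $x$ does. One part has at least $|S|/2$ elements. The probability in the lemma is thus at most $(2\sqrt G\,e^{-s/32})^{|S|}\le\omega^{2|S|}$. ∎

**Lemma 5.** *$P\{x,z\in\mathcal R_t,\ (x,z)\text{ is not good}\}\le J^{2-b}$.*

*Proof.* Work on the event $x,z\in\mathcal R_t$. Consider any of the times $1,\dots,t,\tau$. By Lemmas 1(iii) and 4, the probability that $U$ contains the union of a collection with more than $L$ sources is at most $4\omega J\omega^L\le J^{1-b}$. Exclude these events.

We show by induction on $i\le t$ that $\Pi_i\subset\mathcal C_i$, and that

$$|\langle v,v'\rangle_i|\le2L\eta\|v\|_i\|v'\|_i\tag{11}$$

whenever $v$ and $v'$ are supported in distinct blocks of $\Pi_i$. Both claims hold at $i=0$. Note that (11) implies

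$$\sum_{C\in\Pi_i}\|v_C\|_i^2\le2\|v\|_i^2\quad\text{if }v\text{ is supported in at most }L\text{ blocks.}\tag{12}$$

Assume the claims at $i<t$. Each block of $\Pi_{i+1}$ is the union of an $(i+1)$-collection, so it has at most $L$ sources. By (12), it meets the first condition of Step 3.

Let $v$ and $v'$ be supported in distinct blocks of $\Pi_{i+1}$. Their constituent blocks in $\Pi_i$ are unlinked, so

$$|\langle v,v'\rangle_{i+1}|\le\eta\sum_C\|v_C\|_i\sum_C\|v'_C\|_i\le2L\eta\|v\|_i\|v'\|_i.$$

Since $\Omega_i\preceq\Omega_{i+1}$, this proves (11) and (12) at $i+1$.

Every block $C\in\Pi_{i+1}$ meets a piece of $\theta_x-\theta_{r_t}$ or of $\theta_z-\theta_{r_t}$. By (12), the restriction of that piece to $C$ has $(i+1)$-norm at most $3\sqrt2\,\ell$. It is a nonzero pattern, so $C\in\mathcal C_{i+1}$. This completes the induction, and also gives $\Pi_\tau\subset\mathcal M_\tau$.

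A block $C\in\Pi_t$ meets at most $2L$ pieces. By (12), $\|d_C\|_t\le\rho:=9\ell^2$.

Now index $\mathcal V$ by pairs $(C,e)$, where $C\in\mathcal C_t$ and $e$ is a pattern supported in $C$ with $\|e\|_t\le\rho$. Give this pair the vector $\Omega_\tau^{1/2}e/(\sqrt2\rho)$ and the weight $\omega^{2|C|}$. Let $\mathcal U=\{(C,d_C):C\in\Pi_t\}$ on the current event, and let $\mathcal U$ be empty otherwise.

Lemma 4 gives the product bound required by Lemma 3. Each $C$ supports at most $G^{2|C|}\le\omega^{-|C|}$ patterns, and $ee^\top\preceq\rho^2E_t(C)$. Hence (6) gives $\sum p_vvv^\top\preceq I/\alpha_t\preceq\eta^2I$. Vectors in different blocks of $\Pi_\tau$ come from unlinked sets, so their inner products are at most $\eta$ in absolute value.

Lemma 3 now gives $\|Q_\tau\|\le2\rho^2L\cdot8\eta\ell^5=o(1)$. The excluded events have total probability at most $TJ^{1-b}+e^{-\ell^2/2}\le J^{2-b}$. ∎

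We use the following result of Eldan et al. (2022). Let $\nu(\sigma)\propto\exp(\sigma^\top A\sigma/2)$ on $\{\pm1\}^n$, with $0\preceq A\prec I$. Then every function $f$ satisfies

$$(1-\|A\|)\operatorname{Var}_\nu f\le\sum_iE_\nu\operatorname{Var}_\nu(f\mid\sigma_{-i}).\tag{13}$$

**Lemma 6.** *(i) Let $\xi_\tau$ be the $\mu_\tau\otimes\mu_\tau$ mass of the pairs that are not good. For every $f$ with values in $[0,2]$,*

$$\operatorname{Var}_{\mu_\tau}f\le4\sum_{C\in\mathcal M_\tau}E_{\mu_\tau}\operatorname{Var}_{\mu_\tau}(f\mid x_{C^c})+2\xi_\tau.$$

*(ii) For $\tau=t+1$, the probability that $(x,z)$ is good but not $(t+1)$-close is at most $e^{-\ell^2/4}$.*

*Proof.* Swapping the two labelings on blocks of $\Pi_\tau$ preserves $U$, $\Pi_\tau$ and goodness. The good pairs thus split into orbits $\{(x^\sigma,x^{-\sigma}):\sigma\in\{\pm1\}^{\Pi_\tau}\}$.

By the parallelogram law, the conditional law on an orbit is

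$$\nu(\sigma)\propto\exp\Big(-\tfrac14\Big\|\sum_C\sigma_Cd_C\Big\|_\tau^2\Big)\propto\exp(\sigma^\top A\sigma/2),\qquad A=\tfrac14I-\tfrac12Q_\tau.$$

Here $0\preceq A\preceq I/2$, so (13) applies.

For (i), put $f_C=E_{\mu_\tau}(f\mid x_{C^c})$. The value $f_C(x^\sigma)$ does not depend on $\sigma_C$. Symmetry of $\nu$ and (13) give

$$E_\nu\{f(x^\sigma)-f(x^{-\sigma})\}^2\le4\operatorname{Var}_\nu f(x^\sigma)\le8\sum_{C\in\mathcal M_\tau}E_\nu(f-f_C)^2(x^\sigma).$$

Average over the good orbits, and use $\operatorname{Var}f=\frac12E\{f(x)-f(x')\}^2$.

For (ii), both $y_\tau-\theta_x$ and $y_\tau-\theta_z$ have law $\mathcal N(0,\Omega_\tau^{-1})$. There are $e^{o(\ell^2)}$ patterns on at most $L$ sources. Except with probability $e^{-\ell^2/3}$, every such pattern $e$ therefore satisfies

$$|\langle e,\theta_x-\theta_z\rangle_\tau|\le2\ell\|e\|_\tau.\tag{14}$$

Consider a good orbit containing a block with $\|d_C\|_\tau>3\ell$. By (13), the centered variable $\sum_{C'}(Q_\tau)_{CC'}\sigma_{C'}$ has variance at most $1/2$. With conditional probability at least $1/2$, it has absolute value at most one. In that case (14) fails for $e=d_C$.

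Such orbits thus have total probability at most $2e^{-\ell^2/3}$. All other good pairs are $(t+1)$-close. ∎

### A.6 Proof of Theorem 2

Let $m_t$ be the $\mu_{t+1}\otimes\mu_{t+1}$ mass of the pairs in $\mathcal R_t^2$ that are not $(t+1)$-close. Lemmas 5 and 6(ii) give $Em_t\le2J^{2-b}$. Since $m_t\le\mu_{t+1}(\mathcal R_t)^2$,

$$P(z\in\mathcal R_t\setminus\mathcal R_{t+1})=E\frac{m_t}{\mu_{t+1}(\mathcal R_t)}\le E\sqrt{m_t}\le\sqrt2J^{1-b/2}.$$

Sum over stages, starting from $\mathcal R_0=[G]^J$, and use Lemma 5 again. This gives

$$E\xi_\tau\le J^{2-b/2}\quad\text{at every grid time.}\tag{15}$$

By Lemma 2, $\mathcal M_T$ is empty, so a good pair at time $T$ has $U=\emptyset$. An exact draw from $\mu_T$ therefore equals $z$ with high probability. It remains to show that the sampler tracks $\mu_\tau$.

Each increment $W$ of $\Omega_\tau$ satisfies $\|\theta_x-\theta_z\|_W\le1/J$ for all $x$. The log likelihood ratio of $x$ to $z$ in that increment has absolute value at most $|g|/J+J^{-2}$, where $g\sim\mathcal N(0,I_{Jq})$. Outside an event of exponentially small probability, each posterior thus has density $h\le2$ with respect to the next.

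One update is an average $P$ of orthogonal projections in $L^2(\mu_\tau)$, so its spectrum lies in $[0,1]$. After $k$ updates,

$$\langle P^kh,(I-P)P^kh\rangle\le\frac{\|h\|^2}{2k+1}\le\frac2k.$$

Lemma 6(i) then gives $\operatorname{Var}(P^kh)\le8|\mathcal M_\tau|/k+2\xi_\tau$. This bound also holds when $\mathcal M_\tau$ is empty.

By Lemma 1(iii) and (15), each grid time adds expected total variation error $O(J^{1-b/4})=O(J^{-2a-5})$. Markov kernels do not increase earlier errors, and there are $O(TJ^{2a+3})$ grid times. The total error is $o(1)$.

Finally, the collections with at most $L$ sources can be listed by adding one member at a time, and Lemma 1(iii) bounds their number. Step 3 and each update enumerate at most $G^{2L}=J^{o(1)}$ possibilities. The operation count is therefore polynomial. ∎

### A.7 Proof of Corollary 1

Split the participants into halves. Let $y_1$ and $y_2$ be $\sqrt N$ times the two sample means, and let $\hat\Sigma$ be the sample covariance of the first half. These three statistics are independent given $z$, and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\to0$ in probability.

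Cover the possible group means by a grid of mesh $J^{-a-1}$, which has polynomial size. Let $\vartheta^*$ be the grid point nearest to $\theta$. With high probability over $\hat\Sigma$, the law of $y_1$ is within $o(1)$ in total variation of $\mathcal N(\vartheta^*_z,2\hat\Sigma)$. The same comparison holds for the experiments that define the margin.

After the data are divided by two, this model satisfies Theorem 2 with $a+1$ in place of $a$. Its margin holds with success probability $0.85$, which is all that Lemma 2 used.

Run the algorithm at every grid point, stopping each run at the polynomial time bound. With high probability, the resulting list of pairs $(\vartheta,x)$ contains $(\vartheta^*,z)$. Select the pair that minimizes $\|y_2-\vartheta_x\|_{\hat\Sigma^{-1}}$.

By the separation assumption, a listed pair with the wrong partition beats $(\vartheta^*,z)$ with conditional probability at most $e^{-c'\ell^2}$, for some $c'>0$. A union bound over the list completes the proof. ∎

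## References

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57.

Eldan, R., Koehler, F., and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *Innovations in Computer Science*.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

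Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50.

Hector, E. C. (2022). Fused mean structure learning in data integration with dependence. arXiv:2210.02198.

Houdayer, J. (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 22.

Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110.

Li, Z. and Yang, S. (2022). Exact recovery of community detection in dependent Gaussian mixture models. arXiv:2209.14859.

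Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112.

Micciancio, D. and Peikert, C. (2013). Hardness of SIS and LWE with small parameters. *CRYPTO*.

Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56.

Verdú, S. (1989). Computational complexity of optimum multiuser detection. *Algorithmica*, 4.
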